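\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Weak Convergence of the Discrete-Time Bouncy Particle Sampler\\
by Poisson Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reflective slice sampling with inner reflections is a discrete-time
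counterpart of the bouncy particle sampler. Vanetti, Bouchard-C\^ot\'e,
Deligiannidis and Doucet proved that it converges weakly to that process as
the step size vanishes. Their proof passes through the Feller property, a
martingale problem and a series of estimates on generators. We give a short
proof which needs none of these. The continuous-time process is obtained by
thinning a Poisson process in a quadrant, and the slice variables of the
chain are read from the lowest points of the same Poisson process in
successive vertical strips. Only finitely many points matter on a bounded
time interval, and for small step sizes the two samplers make the same
decision at each of them. The convergence is then almost sure, and it holds
for every continuously differentiable potential and every initial
distribution.
\end{abstract}

\noindent{\small Keywords:} bouncy particle sampler; coupling;
piecewise-deterministic Markov process; slice sampling; thinning; weak
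convergence.

\section{Introduction}

The Bouncy Particle Sampler (BPS) \cite{PdW,BVD} is a non-reversible Monte
Carlo method built on a Piecewise-Deterministic Markov Process (PDMP)
\cite{Davis}. A particle travels in straight lines and, at random times, its
velocity is reflected off a level set of the target density. These times can
be hard to simulate, which has motivated discrete-time versions of the method
\cite{VBDD,ST}. Vanetti, Bouchard-C\^ot\'e, Deligiannidis and Doucet
\cite{VBDD} identified Neal's reflective slice sampler with inner reflections
\cite{Neal} as one such version. Their main theorem
\cite[Theorem~12, Appendix~B]{VBDD} states that this chain converges weakly
on path space to the BPS as the step size tends to zero.

The proof in \cite{VBDD} is long, however. It characterizes the limit by a
martingale problem and controls the error in the generator by integrating
against the target. For this it needs a stationary start, bounded velocities,
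two derivatives of the potential and several integrability conditions.

Here we prove the theorem by running both samplers on the same randomness.
First, we observe that a step of the chain and a thinning decision of the BPS
are instances of a single update rule, and that one Poisson process supplies
the input of this rule, with exactly the right law, for all step sizes at
once. Second, we check that the rule is continuous at step size zero except
at ties, which have probability zero. An induction over finitely many Poisson
points finishes the proof. The only outside facts used are elementary
properties of Poisson processes and the description of Skorokhod convergence
by time changes.

Section~\ref{sec:samplers} defines the two samplers and reviews earlier work.
Section~\ref{sec:coupling} describes the coupling and states the results, and
Section~\ref{sec:discussion} compares the argument with existing ones. The
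coupling is shown to be valid in Appendix~\ref{app:valid}, and convergence is
proved in Appendix~\ref{app:conv}.

\section{Continuous-time and discrete-time BPS}\label{sec:samplers}

Let $\pi(x)\propto\exp(-U(x))$ be the target density on $\R^d$. We write
$z=(x,v)$ for a point of $\cZ=\R^d\times\R^d$, and $r_+=\max(0,r)$. A single
hypothesis is in force throughout.

\begin{assumption}\label{ass}
The potential $U:\R^d\to\R$ is continuously differentiable.
\end{assumption}

\subsection{Bouncy particle sampler}

The flow, the bounce, the reversal and the event rate are
\[
\Phi_t(z)=(x+tv,v),\quad \Psi(z)=(x,R(x)v),\quad \cS(z)=(x,-v),\quad
\lambda(z)=\langle\nabla U(x),v\rangle_+,
\]
where
\[
R(x)v=v-2\frac{\langle\nabla U(x),v\rangle}{|\nabla U(x)|^2}\nabla U(x)
\]
if $\nabla U(x)\neq0$, and $R(x)v=v$ otherwise.\footnote{Any other measurable
convention with $|R(x)v|=|v|$ at critical points leaves the proofs
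unchanged.} The map $\Psi$ is continuous wherever $\nabla U(x)\ne0$. A
reflection preserves the norm of $v$ and changes the sign of
$\langle\nabla U(x),v\rangle$, so
\begin{equation}\label{eq:reflection}
|R(x)v|=|v|,\qquad \lambda(\cS\circ\Psi(z))=\lambda(z).
\end{equation}

The BPS without refreshment is the following c\`adl\`ag process. From its
state $z$ at time zero or at an event time, it follows the flow for a time
$\tau\in(0,\infty]$ whose conditional law given the past is
\begin{equation}\label{eq:survival}
\PP(\tau>t)=\exp\left\{-\int_0^t\lambda(\Phi_s(z))\,\rd s\right\}.
\end{equation}
The next event then occurs, and the state jumps to $\Psi(\Phi_\tau(z))$.

\subsection{Discrete-time BPS}

For a step size $\eps>0$, put $a=\pi(x+\eps v)/\pi(x)$ and
$b=\pi(x-\eps R(x)v)/\pi(x)$. The kernel studied in \cite[Appendix~B]{VBDD}
is
\begin{equation}\label{eq:kernel}
K^{(\eps)}(z,\cdot)=p_1\,\delta_{\Phi_\eps(z)}+p_2\,\delta_{\Psi(z)}
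+p_3\,\delta_{\cS(z)},
\end{equation}
where
\[
p_1=\min(1,a),\qquad p_2=[1-\max(a,b)]_+,\qquad
p_3=1-p_1-p_2=[\min(1,b)-a]_+.
\]
To a Markov chain $\{Z^{(\eps)}(k);k\ge0\}$ with this kernel we associate the
path
\[
\zeta^{(\eps)}(t)=Z^{(\eps)}(\lfloor t/\eps\rfloor),\qquad t\geq0.
\]
It belongs to the space $D_{\cZ}[0,\infty)$ of c\`adl\`ag paths, which carries
the Skorokhod topology.

\subsection{Existing convergence results}\label{sec:existing}

The BPS was derived in \cite{PdW} as a formal limit of small Metropolis
moves. The weak convergence of $\zeta^{(\eps)}$ is proved in \cite{VBDD} by
the methods of \cite[Chapter~4]{EK}, and we know of no other proof for the
kernel \eqref{eq:kernel} in general dimension. Sherlock and Thiery \cite{ST}
obtain the BPS as the limit of a different chain, based on outer reflections.
Section~4.1 of their first arXiv version also describes, informally, a
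coupling which uses one uniform variable for each straight segment.

The closest argument to ours is that of Monmarch\'e \cite[Theorem~3]{Mon}. He
treats the Zig-Zag walk, which is essentially the case $d=1$ of
\eqref{eq:kernel}, for a $C^2$ potential. He computes the limiting
distribution function of an inter-event time, couples these times by
inversion, argues by induction over the events, and aligns the paths with a
piecewise-linear time change. We use the same kind of induction and time
change, with a different coupling.

Thinning is due to Lewis and Shedler \cite{LS}, and its formulation through a
planar Poisson process is classical; see, e.g., \cite{BM}. Common random
numbers are also a familiar tool in the numerical analysis of PDMPs. Riedler
\cite{Riedler} uses them to prove almost sure convergence of numerical
schemes. Lemaire, Thieullen and Thomas \cite{LTT} thin one Poisson process to
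construct both a PDMP and a continuous-time Euler approximation of it.
Further couplings appear in \cite{BBD}, for discretizations of general PDMPs,
and in \cite{CN}, where a PDMP and a bouncy Hamiltonian dynamics share one
exponential variable per time interval. What we add is the exact
representation of the kernel \eqref{eq:kernel} by the lowest points of the
Poisson process which drives the BPS, and the proof that results from it.

\section{From thinning to slice sampling}\label{sec:coupling}

\subsection{Algorithm description}

For $\eps\ge0$, define
\[
\lambda_\eps(z)=\left[\int_0^1\langle\nabla U(x+r\eps v),v\rangle\,\rd r\right]_+ .
\]
By Assumption~\ref{ass}, this function is jointly continuous in $(\eps,z)$,
and
\begin{equation}\label{eq:rate}
\lambda_0=\lambda,\qquad \eps\lambda_\eps(z)=[U(x+\eps v)-U(x)]_+ .
\end{equation}
For $\eps\geq0$ and $u>0$, the update rule is
\begin{equation}\label{eq:rule}
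G_\eps(z,u)=
\begin{cases}
\Phi_\eps(z) & \text{if } u\ge\lambda_\eps(z),\\
\Psi(z) & \text{if } u<\min\{\lambda_\eps(z),\lambda_\eps(\cS\circ\Psi(z))\},\\
\cS(z) & \text{otherwise.}
\end{cases}
\end{equation}
When $\eps=0$ the third case is empty, by \eqref{eq:reflection}. Thus $G_0$
is the usual thinning rule: bounce if $u<\lambda(z)$, and otherwise leave the
state unchanged.

Algorithm~\ref{alg} feeds this rule with the points $(t,u)$ of a Poisson
process $P$. We call $t$ the \emph{time} of a point and $u$ its
\emph{height}. After discarding a null set, we may assume that $P$ has
finitely many points in each bounded set and at least one in each vertical
strip of positive width, and that the times are distinct and are not
integers.

\begin{algorithm}[H]
\caption{Joint construction of continuous-time and discrete-time BPS}\label{alg}
\begin{enumerate}
\item Draw $z_0=(x_0,v_0)$ from a probability measure $\nu$ on $\cZ$.
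Independently, draw a Poisson process $P$ of unit intensity on
$(0,\infty)^2$.
\item \emph{Continuous time.} Set $\zeta(0)=z_0$. Let $\zeta$ follow the flow
$\Phi$, except that $\zeta(t)=\Psi(\zeta(t-))$ whenever $P$ has a point
$(t,u)$ with $u<\lambda(\zeta(t-))$.
\item \emph{Discrete time.} For each $\eps>0$, set $Z^{(\eps)}(0)=z_0$ and,
for $k=1,2,\dots$, set
\begin{align*}
E^{(\eps)}_k&=\min\{u:(t,u)\in P,\ (k-1)\eps<t\le k\eps\},\\
Z^{(\eps)}(k)&=G_\eps\big(Z^{(\eps)}(k-1),E_k^{(\eps)}\big).
\end{align*}
\end{enumerate}
\end{algorithm}

Fix an integer $T\ge1$. Every move preserves the speed, so up to time $T$ the
paths $\zeta$ and $\zeta^{(\eps)}$ stay in the compact set
$C_T=\{(x,v):|x-x_0|\le T|v_0|,\ |v|=|v_0|\}$. Let
\begin{equation}\label{eq:box}
L_T=1+\max\{\lambda_\eps(z):0\le\eps\le1,\ z\in C_T\},\qquad
B_T=(0,T]\times(0,L_T).
\end{equation}
We list the points of $P$ in the box $B_T$ as
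\begin{equation}\label{eq:points}
(t_1,u_1),\dots,(t_m,u_m),\qquad 0=:t_0<t_1<\dots<t_m<T,
\end{equation}
where $m=0$ is allowed. This list does not depend on $\eps$. No other point
can make $\zeta$ bounce by time $T$, so Step~2 defines a path on $[0,\infty)$
with finitely many events in each bounded interval.

\begin{prop}\label{prop:valid}
Under Assumption~\ref{ass}, the output of Algorithm~\ref{alg} has the
following properties.
\begin{enumerate}
\item For each $\eps>0$, $Z^{(\eps)}$ is a Markov chain with kernel
$K^{(\eps)}$ and initial law $\nu$.
\item The process $\zeta$ is a BPS with initial law $\nu$.
\item Almost surely there are no ties: for every integer $T\geq1$, the points
\eqref{eq:points} satisfy $u_i\ne\lambda(\zeta(t_i-))$ for $1\le i\le m$.
\end{enumerate}
\end{prop}

\begin{rem}
If the chain is at $(x,v)$ before step $k$, then
$y=\pi(x)\exp(-\eps E_k^{(\eps)})$ is uniform on $(0,\pi(x))$. In terms of
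$y$, \eqref{eq:rule} is the inner reflection rule of \cite[Section~7]{Neal}
for the slice $\{\pi\ge y\}$. The particle advances if $x+\eps v$ is in the
slice, bounces if neither $x+\eps v$ nor $x-\eps R(x)v$ is, and reverses
otherwise.
\end{rem}

\subsection{Main result}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\nu$ be any probability measure on
$\cZ$. Then, almost surely, the paths built by Algorithm~\ref{alg} satisfy
$\zeta^{(\eps)}\to\zeta$ in $D_{\cZ}[0,\infty)$ as $\eps\to0$. In particular,
for every positive sequence $\eps_n\to0$, the law of $\zeta^{(\eps_n)}$
converges weakly on $D_{\cZ}[0,\infty)$ to the law of the BPS started from
$\nu$.
\end{thm}

\begin{rem}
Theorem~12 of \cite{VBDD} is the last assertion for $\nu=\pi\otimes\psi$,
with $\psi$ an isotropic law on a ball, under Assumptions~1--4 of that paper.
The first of those assumptions requires $U\in C^2$, so Theorem~\ref{thm:main}
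contains that result. It also covers Gaussian velocities and non-stationary
starts.
\end{rem}

\section{Discussion}\label{sec:discussion}

The proof in \cite{VBDD} establishes the Feller property of the BPS,
uniqueness for its martingale problem, compact containment, and six
conditions on approximate generators. The last of these tasks rests on
expansions of $p_2$ and $p_3$ with integrable remainders, since errors are
summed over about $T/\eps$ steps. In Algorithm~\ref{alg} the limit is
constructed together with the chains, so there is no tightness to prove and
no limit point to identify. There are also no remainders to sum: all but $m$
steps are certain to be forward moves, and $m$ does not depend on $\eps$.

The coupling also removes steps from the one-dimensional argument of
\cite{Mon}. We never compute the law of a discrete inter-event time, so
neither Riemann sums nor the convergence of inverse distribution functions
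are needed. Two further difficulties arise when $d\ge2$: the chain has
reversals which the limit lacks, and $R$ can be discontinuous at critical
points of $U$. Both are settled by the strict inequalities $0<u<\lambda(z)$,
which hold at every bounce of $\zeta$; see Lemma~\ref{lem:cont}.

Like the theorem of \cite{VBDD}, Theorem~\ref{thm:main} is qualitative. It
gives no rate of convergence, and it does not compare the long-run efficiency
of the two samplers.

\appendix

\section{Proof of validity of the coupling}\label{app:valid}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
We condition on $z_0$ throughout.

1. The strips are disjoint, so the variables $E_k^{(\eps)}$, $k\ge1$, are
independent. The event $E_k^{(\eps)}\ge u$ says that a rectangle of area
$\eps u$ contains no point of $P$, and so it has probability $e^{-\eps u}$.
By \eqref{eq:rate},
\[
e^{-\eps\lambda_\eps(z)}=\min(1,a),\qquad
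e^{-\eps\lambda_\eps(\cS\circ\Psi(z))}=\min(1,b).
\]
From the state $z$, the first case of \eqref{eq:rule} therefore has
probability $\min(1,a)=p_1$. The second has probability
$1-\max\{\min(1,a),\min(1,b)\}=p_2$, and the third has the remaining
probability $p_3$.

2. Let $\sigma$ be zero or the $n$th event time of $\zeta$. It is a stopping
time for the filtration which reveals the points of $P$ in order of time. On
$\{\sigma<\infty\}$, there is no event in $(\sigma,\sigma+t]$ exactly when
$P$ has no point in the region
\[
\{(\sigma+s,u):0<s\le t,\ 0<u<\lambda(\Phi_s(\zeta(\sigma)))\}.
\]
By the strong Markov property, the points of $P$ after $\sigma$, shifted back
by $\sigma$, form a unit Poisson process independent of the past. Given the
past, the region is thus empty with probability $\exp(-\text{area})$, which
is \eqref{eq:survival}.

3. Fix $T$. Given $m$ and $t_1,\dots,t_m$, the heights $u_1,\dots,u_m$ are
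independent and uniform on $(0,L_T)$, while $\zeta(t_i-)$ is a function of
$u_1,\dots,u_{i-1}$. Hence $u_i=\lambda(\zeta(t_i-))$ has probability zero.
There are only countably many pairs $(T,i)$.
\end{proof}

\section{Convergence of discrete-time BPS}\label{app:conv}

\subsection{Preliminaries}

We use the standard description of Skorokhod convergence
\cite[Chapter~3, Proposition~5.3 and Remark~5.4]{EK}. We have $f_n\to f$ in
$D_{\cZ}[0,\infty)$ if, for each integer $T\ge1$, there are increasing
homeomorphisms $\theta_n$ of $[0,\infty)$, which may depend on $T$, such that
\begin{equation}\label{eq:skorokhod}
\sup_{t\ge0}|\theta_n(t)-t|\to0,\qquad
\sup_{0\le t\le T}|f_n(\theta_n(t))-f(t)|\to0.
\end{equation}

\begin{lem}\label{lem:cont}
Let $u>0$ with $u\ne\lambda(z)$. If $z_\eps\to z$ as $\eps\to0$, then
$G_\eps(z_\eps,u)\to G_0(z,u)$.
\end{lem}

\begin{proof}
By joint continuity, $\lambda_\eps(z_\eps)\to\lambda(z)$. If $u>\lambda(z)$,
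the first case of \eqref{eq:rule} applies for small $\eps$, and
$\Phi_\eps(z_\eps)\to z=G_0(z,u)$.

If $0<u<\lambda(z)$, then $\nabla U(x)\ne0$, so $\Psi(z_\eps)\to\Psi(z)$.
With \eqref{eq:reflection}, this gives
$\lambda_\eps(\cS\circ\Psi(z_\eps))\to\lambda(\cS\circ\Psi(z))=\lambda(z)>u$.
Hence the second case of \eqref{eq:rule} applies for small $\eps$, and
$G_\eps(z_\eps,u)=\Psi(z_\eps)\to\Psi(z)=G_0(z,u)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a realization of $(z_0,P)$ without ties and an integer $T\ge1$, and
consider the points \eqref{eq:points}. We verify \eqref{eq:skorokhod} for
this realization.

\paragraph{The steps that matter.}
Round each time up to the grid by setting
$t_i^\eps=\eps\lceil t_i/\eps\rceil$, and let $\eps\le1$ be so small that
$0=t_0^\eps<t_1^\eps<\dots<t_m^\eps<T$. For $1\le i\le m$, the strip ending
at $t_i^\eps$ contains exactly one point of $P$ of height less than $L_T$,
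namely $(t_i,u_i)$. The step of the chain at time $t_i^\eps$ therefore
applies $G_\eps(\cdot,u_i)$. Every other step $k$ with $k\eps\le T$ has
$E_k^{(\eps)}\ge L_T$, so by \eqref{eq:box} it applies $\Phi_\eps$.

\paragraph{Time change.}
Let $\theta_\eps$ send $t_i$ to $t_i^\eps$ for $0\le i\le m$, equal the
identity on $[T,\infty)$, and be linear in between. It is an increasing
homeomorphism of $[0,\infty)$ with $0\le\theta_\eps(t)-t\le\eps$. Put
$Y_\eps=\zeta^{(\eps)}\circ\theta_\eps$. For $1\le i\le m$ we have
\begin{equation}\label{eq:jump}
Y_\eps(t_i)=G_\eps(Y_\eps(t_i-),u_i),\qquad
\zeta(t_i)=G_0(\zeta(t_i-),u_i).
\end{equation}
Let $I_i=[t_i,t_{i+1})$ for $0\le i<m$, and $I_m=[t_m,T]$. For $t\in I_i$ we
have
\[
Y_\eps(t)=\Phi_s(Y_\eps(t_i)),\qquad \zeta(t)=\Phi_{t-t_i}(\zeta(t_i)),
\]
where $s=\eps\lfloor\theta_\eps(t)/\eps\rfloor-t_i^\eps$ lies in $[0,T]$ and
is within $2\eps$ of $t-t_i$. Since $\Phi_s$ is $(1+T)$-Lipschitz and the
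speed is $|v_0|$, it follows that
\begin{equation}\label{eq:flight}
\sup_{t\in I_i}|Y_\eps(t)-\zeta(t)|
\le(1+T)\,|Y_\eps(t_i)-\zeta(t_i)|+2\eps|v_0|.
\end{equation}

\paragraph{Induction.}
We claim that $Y_\eps(t_i)\to\zeta(t_i)$ as $\eps\to0$, for $0\le i\le m$.
For $i=0$, both sides equal $z_0$. If the claim holds for some $i<m$, then
\eqref{eq:flight} gives $Y_\eps(t_{i+1}-)\to\zeta(t_{i+1}-)$. There is no tie
at $t_{i+1}$, so \eqref{eq:jump} and Lemma~\ref{lem:cont} give the claim for
$i+1$.

By \eqref{eq:flight}, $Y_\eps\to\zeta$ uniformly on each of
$I_0,\dots,I_m$, and hence on $[0,T]$. This proves \eqref{eq:skorokhod}. Ties
have probability zero, so $\zeta^{(\eps)}\to\zeta$ in $D_{\cZ}[0,\infty)$
almost surely. Almost sure convergence implies convergence in law, and
Proposition~\ref{prop:valid} identifies the laws. \qed

\end{document}
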